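\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator{\avg}{avg}
\newcommand{\AV}{\mathcal{AV}}

\begin{document}

\title{Pareto Efficiency Via Approval Voting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players each approve a subset of a finite set of alternatives. The outcome is drawn uniformly from the intersection of the two sets with probability $1-\delta$, and from their union with probability $\delta$; the union is always used when the sets are disjoint. Babichenko and Schulman characterized the pure Nash equilibrium outcomes of this mechanism in terms of \emph{average fixed points}. We give a short, self-contained proof of their characterization for every $0<\delta<1$ and arbitrary von Neumann--Morgenstern utilities, ties included. It consists of one best-response lemma and one construction. The original statement also includes $\delta=1$. We show that it is false at that value, and determine the equilibrium outcomes there.
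\end{abstract}

\section{Introduction}

Efficiency is hard to implement when there are only two players. Babichenko and Schulman~\cite{BS} showed that, once lotteries are allowed, a small perturbation of approval voting comes arbitrarily close. In their mechanism $\AV_\delta$, when the two lists of approved alternatives intersect, the winner is drawn from the intersection with probability $1-\delta$ and from the union with probability $\delta$. For two expected-utility maximizers and finitely many alternatives, the mechanism has three properties:
\begin{itemize}
\item[(a)] it treats the players symmetrically;
\item[(b)] it has a pure Nash equilibrium;
\item[(c)] with utilities in $[0,1]$, no alternative improves on a pure equilibrium outcome by more than $\delta$ for both players.
\end{itemize}
Properties (b) and (c) are deduced from the main theorem of~\cite{BS}, which lists all the pure equilibrium outcomes. Its proof handles agreement and disagreement separately. It builds two families of equilibria from several regions of the utility plane, and uses five lemmas to verify them and to exclude all others.

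This paper gives a simpler proof. Against a fixed list of the opponent, a player chooses the union and the intersection of the two lists independently, and the two parts of her payoff can be maximized at the same time. Being in equilibrium therefore amounts to a few inequalities on each alternative separately (Lemma~\ref{lem:br}). Both directions of the theorem are read off from these inequalities. Disagreement needs no argument of its own: it is the case in which the two parts of the payoff coincide.

Our proof covers every $0<\delta<1$, with no genericity assumption. The theorem is stated in~\cite{BS} for $0<\delta\le 1$, but at $\delta=1$ one of its two inclusions fails, already with two alternatives (Example~\ref{ex:one}). For that value we prove the other inclusion and give the correct characterization (Proposition~\ref{pro:one}).

Section~\ref{sec:rl} reviews earlier work. Section~\ref{sec:av} states and proves the characterization, and Section~\ref{sec:w} extends the proof to weighted lotteries. Section~\ref{sec:dis} discusses the value $\delta=1$ and compares the two proofs.

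\subsection{Related Literature}\label{sec:rl}

\subsubsection{Approval Voting}

The closest work is~\cite{BS}, which contains the only earlier proof that we know of. The mechanism, the notion of an average fixed point, and the statements of Theorems~\ref{theo:main} and~\ref{theo:w} and Corollary~\ref{cor:eff} come from that paper. We use none of its results, but we share some of its ideas; Section~\ref{sec:comp} says which. Our lemma also uses the standard device of maximizing a ratio through a difference, known in fractional programming from Jagannathan~\cite{J} and Dinkelbach~\cite{D}. The instance we need is proved in place.

Two-player approval voting without the perturbation was analysed by N\'u\~nez and Laslier~\cite{NL}. They proved that pure equilibria exist, that each player obtains at least her mean utility, and that equilibrium outcomes are undominated if the players are partially honest. Laslier, N\'u\~nez and Pimienta~\cite{LNP} obtained related results for a game in which the players approve lotteries.

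\subsubsection{Implementation Theory}

The obstacle to efficient two-player Nash implementation is the impossibility theorem of Hurwicz and Schmeidler~\cite{HS} and Maskin~\cite{M}. The mechanism $\AV_\delta$ avoids it by settling for approximate efficiency, in the spirit of the virtual implementation of Abreu and Sen~\cite{AS}. For strict preferences, Laslier, N\'u\~nez and Sanver~\cite{LNS} later implemented efficient rules exactly, by simultaneous vetoes followed by a lottery. Their mechanisms and rules differ from those considered here.

\section{Approval Voting Mechanism}\label{sec:av}

Each alternative $k\in[n]=\{1,\dots,n\}$ has a utility profile $a^k=(a^k_1,a^k_2)\in[0,1]^2$, and $A=(a^1,\dots,a^n)$ is the collection of these profiles. Repetitions are allowed. We write $z\le z'$ if $z_i\le z'_i$ for both $i$, and $z\ll z'$ if both inequalities are strict. A point $z$ is \emph{undominated} if there is no $k$ with $z\ll a^k$, and $PE(A)$ is the set of undominated points of $A$. Throughout, $j$ denotes the opponent of player $i$.

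For a nonempty $S\subseteq[n]$ let $\avg(S)=\frac1{|S|}\sum_{k\in S}a^k$, with coordinates $\avg_i(S)$. We set $\avg(\emptyset)=\avg([n])$.

In $\AV_\delta$ the players simultaneously submit lists $L_1,L_2\subseteq[n]$. Let $U=L_1\cup L_2$ and $I=L_1\cap L_2$. If $I\ne\emptyset$, the winner is uniform in $I$ with probability $1-\delta$ and uniform in $U$ with probability $\delta$. If $I=\emptyset$, the winner is uniform in $U$, or in $[n]$ when $U$ is empty too. We attach to the profile $(L_1,L_2)$ the pair of points
\[
x=\avg(U),\qquad
y=\begin{cases}\avg(I)&\text{if } I\neq\emptyset,\\ x&\text{if } I=\emptyset.\end{cases}
\]
In every case the \emph{outcome}, that is, the vector of expected utilities, is
\[
(1-\delta)y+\delta x.
\]
By an equilibrium we always mean a pure Nash equilibrium.

\subsection{Average Fixed Point}

\begin{definition}
A point $x$ is an \emph{average fixed point} of $A$ if $x=\avg(S)$ for some nonempty $S\subseteq[n]$ such that
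\[
a^k\le x\ \text{ for every } k\notin S,\qquad\text{and}\qquad a^k\ll x\ \text{ for no } k\in S.
\]
Such a set $S$ is a \emph{witness} for $x$. The set of average fixed points is $AFP(A)$.
\end{definition}

Thus a witness contains every alternative outside the closed quadrant below $x$, none from the open quadrant, and an arbitrary part of those on its boundary. This is Definition~2 of~\cite{BS}, written in terms of indices.

\subsection{Characterization of the pure Nash equilibria}

\begin{theorem}\label{theo:main}
Let $0<\delta<1$. For every collection $A$, the set of equilibrium outcomes of $\AV_\delta$ equals $AG(A)\cup DIS(A)$, where
\begin{align*}
AG(A)&=\{(1-\delta)a+\delta x:\ a\in PE(A),\ x\in AFP(A),\ x\le a\},\\
DIS(A)&=\{x\in AFP(A):\ x\text{ is undominated}\}.
\end{align*}
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}. First we record how properties (b) and (c) follow from it.

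\begin{corollary}\label{cor:eff}
Let $0<\delta<1$. For every collection $A$, the mechanism $\AV_\delta$ has an equilibrium, and $z+(\delta,\delta)$ is undominated for every equilibrium outcome $z$.
\end{corollary}

\begin{proof}
Among the nonempty sets $S$ with $a^k\le\avg(S)$ for all $k\notin S$, of which $[n]$ is one, take a smallest, and let $x=\avg(S)$. If some $k\in S$ had $a^k\ll x$, deleting it would raise both coordinates of the average and give a smaller such set. Hence $x\in AFP(A)$. If $x$ is undominated, then $DIS(A)\neq\emptyset$. Otherwise, among the $a^k\gg x$, one with the largest first coordinate lies in $PE(A)$, so $AG(A)\neq\emptyset$.

Every equilibrium outcome has the form $z=(1-\delta)y+\delta x$ with $x,y\in[0,1]^2$ and $y$ undominated. Then $y\le z+(\delta,\delta)$, so the latter point is undominated as well.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}\label{sec:proof}

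The following lemma describes all best responses, and hence all equilibrium profiles.

\begin{lemma}\label{lem:br}
Let $0<\delta<1$, and let $(x,y)$ be the pair attached to $(L_1,L_2)$. Then $L_i$ is a best response to $L_j$ if and only if
\begin{align}
&a^k_i\ge x_i\ \text{ for all } k\in L_i\setminus L_j,
&&a^k_i\le x_i\ \text{ for all } k\notin U,\label{eq:U}\\
&a^k_i\le y_i\ \text{ for all } k\in L_j,
&&x_i\le y_i.\label{eq:I}
\end{align}
\end{lemma}

\begin{proof}
Player $i$ can make $U$ any superset of $L_j$ and, independently, $I$ any subset of $L_j$, by submitting $(U\setminus L_j)\cup I$. Put
\[
x^*=\max_{V\supseteq L_j}\avg_i(V),\qquad y^*=\max\big(\{x^*\}\cup\{a^k_i:k\in L_j\}\big).
\]
Every list gives $x_i\le x^*$ and $y_i\le y^*$. Some list attains both bounds: choose $U$ to attain $x^*$, and choose $I$ empty if $y^*=x^*$ and a singleton attaining $y^*$ otherwise. Since $\delta$ and $1-\delta$ are positive, $L_i$ is a best response if and only if $x_i=x^*$ and $y_i=y^*$.

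Now $x_i=x^*$ says that the sum $\sum_{k\in V}(a^k_i-x_i)$ is nonpositive for all $V\supseteq L_j$.\footnote{The set $V=\emptyset$ affects neither condition: its sum is zero, and its average is that of $[n]$.} The sum vanishes at $V=U$, so this means that $U$ maximizes it. Equivalently, outside $L_j$ the set $U$ includes no negative term and omits no positive term, which is~\eqref{eq:U}. Given $x_i=x^*$, the condition $y_i=y^*$ is~\eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The set $AG(A)\cup DIS(A)$ consists of the points $(1-\delta)y+\delta x$ such that
\begin{equation}\label{eq:pair}
x\in AFP(A),\qquad x\le y,\qquad y\text{ is undominated},\qquad y\in A\ \text{ or }\ y=x.
\end{equation}
Indeed, $y\in A$ gives $AG(A)$ and $y=x$ gives $DIS(A)$. We show that these are exactly the pairs attached to equilibria.

\medskip
\emph{The pair of an equilibrium satisfies \eqref{eq:pair}.} Both players satisfy \eqref{eq:U} and \eqref{eq:I}, so $x\le y$. An alternative in $L_j$ has $a^k_i\le y_i$, and an alternative outside $U$ has $a^k\le x\le y$. Hence $y$ is undominated.

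If $I=\emptyset$, then $y=x$. Otherwise the points $a^k$, $k\in I$, are all at most $y$ and have average $y$. So they all equal $y$, and $y\in A$.

No $k\in U$ has $a^k\ll x$: for $k\in I$ we have $a^k=y\ge x$, and for the other $k\in U$ this follows from~\eqref{eq:U}. Thus $U$ is a witness for $x$.\footnote{If $U=\emptyset$, all the $a^k$ are at most their average $x$. They then all equal $x$, and $[n]$ is a witness.}

\medskip
\emph{A pair satisfying \eqref{eq:pair} is attached to an equilibrium.} Let $S$ be a witness for $x$, and let $J=\{k:a^k=y\}$. We may assume $J\subseteq S$, because any $k\in J\setminus S$ has $x\le a^k\le x$ and can be added to the witness. For each $k\in S$ there is a player $i$ with
\begin{equation}\label{eq:assign}
a^k_i\ge x_i\qquad\text{and}\qquad a^k_j\le y_j.
\end{equation}
If $a^k\le y$, take any $i$ with $a^k_i\ge x_i$; one exists because $S$ is a witness. Otherwise take $i$ with $a^k_i>y_i$; then $a^k_j\le y_j$ because $y$ is undominated.

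Put $J$ on both lists, and put each $k\in S\setminus J$ on the list of exactly one player $i$ who satisfies~\eqref{eq:assign}. Then $U=S$ and $I=J$. Since $J$ can be empty only if $y=x$, the pair attached to this profile is $(x,y)$. The inequalities in \eqref{eq:U} and \eqref{eq:I} hold for $k\in S\setminus J$ by~\eqref{eq:assign}, for $k\in J$ because $a^k=y$, and for $k\notin S$ because $a^k\le x$. As also $x\le y$, the profile is an equilibrium by Lemma~\ref{lem:br}.
\end{proof}

\section{Weighted approval voting mechanisms}\label{sec:w}

Fix weights $w_1,\dots,w_n>0$. Let $\AV^w_\delta$ be the mechanism in which every uniform draw from a set is replaced by a draw with probabilities proportional to the weights. Define $AG^w(A)$ and $DIS^w(A)$ as before, using the average $\sum_{k\in S}w_ka^k/\sum_{k\in S}w_k$ in place of $\avg(S)$.

\begin{theorem}\label{theo:w}
Let $0<\delta<1$. For every collection $A$ and all positive weights, the set of equilibrium outcomes of $\AV^w_\delta$ equals $AG^w(A)\cup DIS^w(A)$.
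\end{theorem}

\begin{proof}
Repeat Section~\ref{sec:proof} with the sum $\sum_{k\in V}w_k(a^k_i-x_i)$, whose terms have the same signs as before. Only two other facts about averages were used, and both hold for positive weights. An average is at most the largest term, with equality exactly when all terms are equal. Adjoining a term equal to the average leaves the average unchanged.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{The value $\delta=1$}

At $\delta=1$ the outcome is $\avg(U)$, so neither player can remove an alternative that the other approves. This creates equilibria that are missing from Theorem~1 of~\cite{BS}.

\begin{example}\label{ex:one}
Let $A=((0,0),(1,1))$ and $\delta=1$. No unilateral deviation from $L_1=L_2=\{1,2\}$ changes the union, so this profile is an equilibrium, with outcome $(\frac12,\frac12)$. However, $\{1\}$ is not a witness because $a^2\not\le(0,0)$, and $\{1,2\}$ is not a witness because $a^1\ll(\frac12,\frac12)$. Hence $AFP(A)=AG(A)\cup DIS(A)=\{(1,1)\}$.
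\end{example}

The step of~\cite{BS} that needs $\delta<1$ is Lemma~5, in which a player profits by raising her average over the intersection. The correct statement at $\delta=1$ drops the second requirement on a witness.

\begin{proposition}\label{pro:one}
Let $\delta=1$. For every collection $A$, the equilibrium outcomes are exactly the points $\avg(S)$, where $S\subseteq[n]$ is nonempty and $a^k\le\avg(S)$ for all $k\notin S$. In particular, every point of $AG(A)\cup DIS(A)$ is an equilibrium outcome.
\end{proposition}

\begin{proof}
Player $i$ receives $x_i$. By the second paragraph of the proof of Lemma~\ref{lem:br}, she is best responding if and only if~\eqref{eq:U} holds. Given an equilibrium, take $S=U$, or $S=[n]$ if $U$ is empty. Given $S$, the profile $L_1=L_2=S$ satisfies~\eqref{eq:U} for both players. Finally, $AG(A)\cup DIS(A)\subseteq AFP(A)$ when $\delta=1$, and every witness is such a set $S$.
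\end{proof}

\subsection{Comparison with the original proof}\label{sec:comp}

Several ingredients above already appear in~\cite{BS}. Lemmas~4 and~6 of that paper compare alternatives with the average over the union, and its Lemma~5 changes the intersection while keeping the union fixed. Our equilibrium profiles are essentially the ones drawn there, and the existence of an average fixed point in Corollary~\ref{cor:eff} is its deletion argument (Lemma~1) in extremal form.

The simplification comes from three steps. Setting $y=x$ for disjoint lists merges the two kinds of equilibria. Maximizing $x_i$ and $y_i$ simultaneously gives a criterion that is both necessary and sufficient, so it replaces the case-by-case deviations of Lemmas~4--8 of~\cite{BS} and the two separate verifications of equilibrium. The single rule~\eqref{eq:assign} replaces the regions $B_i$, $C_i$, $D_i$ and $R_i$ of the two original constructions, and it covers boundary points and repeated utility profiles as well.

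\end{document}
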